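# On the Length of Cycles in the Antisymmetric Hopfield Model

Claude

*Autonomous unpublished manuscript*

*The main result is that a Hopfield network with an antisymmetric matrix W and zero thresholds, operating in a fully parallel mode, can have a cycle whose length is within a polynomial factor of the number of states. Such a network is known to have only cycles of length 4, provided that no node ever receives a total input of zero (a tie). We show how much depends on this proviso. Three results are proved: (1) with the convention sgn(0) = 1, for all large n there is a network of order n, with integer weights of polynomial size, that has a cycle of length $2^n/n^{O(1)}$; (2) when all off-diagonal weights are ±1, so that networks of even order have only cycles of length 4, networks of every large odd order can have cycles of length $2^{\Omega(n)}$, under each of the four rules that break a tie according to the node's own state; and (3) with sgn(0) = 1 and weights in {0, ±1}, it is PSPACE-complete to decide whether a given state leads to a cycle of length 4. All three follow from a method for running programs at constant energy.*

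## I. INTRODUCTION

### A. What is a Tie?

We consider the model of Hopfield [1]. A network of order $n$ is given by an $n\times n$ weight matrix $W$ and a threshold vector $T$. Its state at time $t$ is a vector $x(t)\in\{-1,1\}^n$, and the *field* of node $i$ is

$$H_i(t)=\sum_{j=1}^n w_{ij}x_j(t)-T_i .$$

In the fully parallel mode, every node takes the sign of its field as its next state. The length of a cycle is the number of distinct states on it.

A *tie* occurs when $H_i(t)=0$. There are four ways to break it as a function of the node's own state:

- the *standard* rule, $x_i(t+1)=1$;
- the *negative* rule, $x_i(t+1)=-1$;
- the *keeping* rule, $x_i(t+1)=x_i(t)$;
- the *flipping* rule, $x_i(t+1)=-x_i(t)$.

Unless stated otherwise, $W^T=-W$, $T=0$, the mode is fully parallel, and the rule is the standard one. We call $W$ a *tournament* if all its off-diagonal entries are $\pm1$.

### B. Three Small Examples

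*Example 1: two nodes.* Let $H_1=-x_2$ and $H_2=x_1$. There are no ties, and the four states form a cycle.

*Example 2: a tournament of even order.* Every field is a sum of an odd number of terms $\pm1$. Again there are no ties, and every cycle has length 4 (see Theorem 1).

*Example 3: a ring.* Let $n\ge3$ and $H_i=x_{i-1}-x_{i+1}$, with indices modulo $n$. The all-ones state is stable. A single $-1$ advances one position at each step, which gives a cycle of length $n$. For $n=3$ the ring is a tournament.

### C. Known Results and New Results

Bruck [4] identifies three cases in which the model has only short cycles:

1) serial mode with $W$ symmetric and a nonnegative diagonal, giving stable states [1];
2) fully parallel mode with $W$ symmetric, giving cycles of length at most 2 [2];
3) fully parallel mode with $W$ antisymmetric and $T=0$, giving cycles of length 4, a theorem of Goles [3].

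He contrasts these with cases that have exponentially long cycles. In particular, he constructs cycles of length about $2^{n/3}$ in the fully parallel mode with unrestricted $W$.

His reduction for the third case [4, Lemma 2] assumes that there are no ties. The resulting statements [4, Theorems 4 and 5] omit the assumption, and Example 3 shows that it is needed. Ties do not occur for generic real weights, but they arise naturally with integer weights, and they do no harm in the two symmetric cases. This raises three questions.

*(i) How long can the cycles be?* In Section III-B we obtain length $2^n/n^{O(1)}$. The same cycles occur without any ties if arbitrarily small nonzero thresholds are allowed.

*(ii) Can small weights or another tie rule keep the cycles short?* No. In Section III-C we obtain length $2^{\Omega(n)}$ for tournaments of every large odd order, under each of the four rules.

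*(iii) Is it easy to tell whether a given state leads to a cycle of length 4?* In Section III-D we show that this problem is PSPACE-complete.

For unrestricted $W$, Muscinelli, Gerstner, and Brea [6] attain a cycle of length $2^n$. Superpolynomial cycles are also known for asymmetric signed majority rules on the grid [7], and for asymmetric networks that tolerate noise [8]. Experiments on skew-Hermitian networks with nonzero thresholds show cycles of various lengths [9]. Symmetric networks can have exponential transients [10], and prediction for majority networks is PSPACE-complete under block-sequential updates [11]. We know of no earlier superpolynomial lower bound on the cycle length for antisymmetric $W$ with $T=0$ in the fully parallel mode.

The difficulty is that the energy function of [3] remains monotone when there are ties. It is therefore constant on a cycle, and a node can depart from the pattern $1,1,-1,-1$ only when its field is exactly zero. Moreover, a node that influences many others is influenced by all of them. To approach $2^n$, a controller with $O(\log n)$ nodes must read and write all the remaining nodes, while cancelling exactly the fields that they send back.

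## II. THE MODEL AND PROGRAMS

The idea in this section is to make an antisymmetric network execute a flow chart. We first pass to a symmetric network in which the direction of tie breaking alternates. We then program that network so that every change of state happens at a tie.

The first step is a converse to the reduction in [4, Lemma 2], and uses the bipartite structure and alternating signs of [4], [5]. Computation along a path of constant energy is an idea from the theory of reversible computation [12].

### A. Four-Phase Networks

*Definition:* In a *four-phase network*, each node $i$ has a state $z_i\in\{0,1\}$ and a phase $\theta_i\in\{0,1,2,3\}$. The network is specified by an integer polynomial

$$E(z)=\sum_{i<j}M_{ij}z_iz_j+\sum_i b_iz_i ,$$

where $M$ is symmetric and $M_{ij}=0$ whenever $\theta_i-\theta_j$ is even. The field of node $i$ is $h_i=\partial E/\partial z_i$.

At step $t=0,1,\dots$, all nodes with $\theta_i\equiv t \pmod 2$ are updated. Such a node becomes 1 if $h_i>0$ and 0 if $h_i<0$. If $h_i=0$, it becomes 1 when $t\equiv\theta_i\pmod4$ and 0 when $t\equiv\theta_i+2\pmod 4$.

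A *run* consists of an initial state $z(-1)$ and the states $z(t)$ after each step $t$. Steps $4k,\dots,4k+3$ form a *round*. A run has *period* $R$ if $R$ is the least $k\ge1$ with $z(4k-1)=z(-1)$. A run is *eager* if every node that is updated with zero field changes its state.

Let $\chi(k)=(-1)^{\lfloor k/2\rfloor}$. Given two runs $z,z'$ of the same network, put $y=2z-1$ and $y'=2z'-1$, and define for $t\geq 0$

$$x_i(t)=\begin{cases}\chi(t-\theta_i)\,y_i(t)&\text{if }t-\theta_i\text{ is even},\\ \chi(t-\theta_i)\,y'_i(t-1)&\text{if }t-\theta_i\text{ is odd}.\end{cases}\tag{1}$$

**Lemma 1:** Consider a four-phase network with $N$ nodes and coefficients bounded in absolute value by $B\geq 1$. Let $A=1$ or $A=N$. Add $A$ nodes of phase 0 and $A$ nodes of phase 1, called *anchors*, on which $y=y'=1$ at all times.

There is an antisymmetric integer matrix $W$ of order $N+2A$ for which (1) is a trajectory, for every pair of runs $z,z'$. Its entries are $O(BN^2)$ if $A=1$ and $O(B)$ if $A=N$. Moreover:

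(a) If the runs have periods $R$ and $R'$, then the trajectory is a cycle whose length is divisible by both.

(b) If $z'=z$ and this run is eager, then every tie on the trajectory occurs at a node whose current state is 1.

*Proof:* We have $2h_i=\sum_jM_{ij}y_j+d_i$, where $d_i=2b_i+\sum_jM_{ij}$. Let $B'=\lceil (N+2)B/A\rceil$, and extend $M$ symmetrically to the anchors as follows.

- Join each original node $i$ to the anchors of opposite parity by integer weights that sum to $d_i$ and have absolute value at most $B'$.
- Join every two anchors of opposite parity by the weight $\lfloor NB'/A\rfloor+1$.

Now $(My)_i=2h_i$ at every original node, and $(My)_i>0$ at every anchor.

Set $w_{ij}=\chi(\theta_i-\theta_j)M_{ij}$. Since $\chi(-k)=-\chi(k)$ for odd $k$, the matrix $W$ is antisymmetric. When $\theta_i-\theta_j$ is odd,

$$\chi(\theta_i-\theta_j)\,\chi(t-\theta_j)=\chi(t+1-\theta_i).$$

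Hence

$$H_i(t)=\chi(t+1-\theta_i)\cdot\begin{cases}(My(t))_i&\text{if }t+1-\theta_i\text{ is even},\\ (My'(t-1))_i&\text{if }t+1-\theta_i\text{ is odd}.\end{cases}$$

If this is nonzero, its sign is the value $x_i(t+1)$ given by (1). If it is zero, then $y_i(t+1)=\chi(t+1-\theta_i)$ in the first case, and $y'_i(t)=\chi(t-\theta_i)=\chi(t+1-\theta_i)$ in the second. In both cases (1) gives $x_i(t+1)=1$, as the standard rule requires.

*Proof of (a):* The sequence (1) is periodic. Let $\ell$ be its least period. From $x(t+4\ell)=x(t)$ it follows that both runs repeat after $\ell$ rounds. Hence $R$ and $R'$ divide $\ell$.

*Proof of (b):* When $z'=z$, formula (1) becomes

$$x_i(t)=\chi(t-\theta_i)\,y_i(t)\quad\text{for all }t\geq 0.\tag{2}$$

Suppose that $H_i(t)=0$. If $t+1-\theta_i$ is even, both factors in (2) change sign between $t$ and $t+1$. If it is odd, neither does. Thus $x_i(t)=x_i(t+1)=1$. $\square$

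### B. Programs

A program acts on a finite set of *cells*, each holding a bit $\xi_c$. Cells $1,\dots,m$ are *memory cells*, where $m=0$ is allowed. The others are *work cells*. If $m>0$, then $\lceil\log_2(m+1)\rceil$ of the work cells form a binary register $Q$.

The cells are coupled by an antisymmetric integer matrix $\gamma$, which vanishes between any two memory cells. The *load* of cell $c$ is

$$\lambda_c(\xi)=\sum_d\gamma_{cd}\,\xi_d .$$

Every load is bounded in absolute value by $\Gamma=\max_c\sum_d|\gamma_{cd}|$.

A *program* is a directed graph whose vertices are instructions of the following kinds. Here $c$ is a work cell and $\mu$ is an integer constant with $|\mu|\le\Gamma$.

1) **skip**, **join**, and **halt** do not change any cell.
2) **test**$(c)$ passes to its 1-successor or its 0-successor according to $\xi_c$.
3) **set**$(c,\mu)$ requires $\xi_c=0$ and $\lambda_c=\mu$. It makes $\xi_c=1$.
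4) **clear**$(c,\mu)$ requires $\xi_c=1$ and $\lambda_c=\mu$. It makes $\xi_c=0$.
5) **probe** requires that $Q=\sum_{i=1}^m\xi_i$, that one memory cell $r$ has load 0, and that all other memory cells have load at most $-2$. It makes $\xi_r=1$. It passes to its 1-successor if this changed $\xi_r$, and to its 0-successor otherwise.
6) **erase** requires that $Q=\sum_{i=1}^m\xi_i-1$, that one memory cell $r$ has load 0 and holds 1, and that all other memory cells have load at least 2. It makes $\xi_r=0$.

Note that probe and erase do not name the cell $r$. It is selected by the loads.

A halt has no successor, a test or a probe has two, and every other instruction has one. A join may have any number of predecessors, and every other instruction has one. We assume that the graph is obtained from a flow chart on the non-skip instructions by putting at least three skips on every arc. Execution starts at a skip that is adjacent only to skips.

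An execution is *legal* if the requirements of each instruction hold whenever it is reached. A join is *guarded* by a work cell $c$ if it has two predecessors $\pi_0,\pi_1$ and is always entered from $\pi_{\xi_c}$. For a join designated as guarded, this is part of legality. Such joins are the usual device of reversible flow charts [13].

### C. Running a Program at Constant Energy

**Lemma 2:** For every program there is a four-phase network, with two nodes per cell and two per instruction, that carries out every legal execution at the rate of one instruction per round. Its coefficients are bounded by a fixed polynomial in $m$ and $\Gamma$. The run has the following properties.

(a) If the execution first returns to its initial instruction and cell contents after $R$ instructions, then the run has period $R$.

(b) The execution halts if and only if $z(t+4)=z(t)$ for all large $t$.

(c) If the program has no probe and no halt, and all its joins are guarded, then the run is eager.

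*Proof:* We take

$$E=E_{\rm cell}+\Lambda E_{\rm control}+\sum_\sigma\Phi_\sigma ,$$

with a polynomial $\Phi_\sigma$ for each non-skip instruction $\sigma$. We describe the intended run and verify each step, assuming that the earlier steps went as intended.

*The cells.* Cell $c$ has a node $f_c$ of phase 3 and a node $s_c$ of phase 0. It holds the bit $\xi_c$ when $f_c=s_c=\xi_c$. Let $K=\Gamma+2$. Put $K_c=K$ for memory cells and $K_c=K+m(K+1)$ for work cells, and define

$$E_{\rm cell}=\sum_cK_c(2f_cs_c-f_c-s_c)+\sum_{c,d}\gamma_{cd}f_cs_d .$$

By the antisymmetry of $\gamma$, this contributes the fields

$$K_c(2s_c-1)+\lambda_c(s)\ \text{ to } f_c,\qquad K_c(2f_c-1)-\lambda_c(f)\ \text{ to } s_c.\tag{3}$$

These fields hold a stored bit in place with a margin of at least $K_c-\Gamma\ge2$, whatever the other cells do.

*The control.* Instruction $\sigma$ has a node $u_\sigma$ of phase 0 and a node $v_\sigma$ of phase 1. Let $J_{\rho\sigma}$ be 2 if $\rho=\sigma$, 1 if $\rho$ is a successor of $\sigma$, and $-1$ otherwise. Define

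$$E_{\rm control}=\sum_{\rho,\sigma}J_{\rho\sigma}u_\rho v_\sigma-\sum_\sigma(u_\sigma+v_\sigma).$$

A round that passes from $\sigma$ to its successor $\tau$ starts with $u_\sigma,v_\sigma$ on (in state 1) and all other control nodes off. Its four steps are to turn $u_\tau$ on, $v_\tau$ on, $u_\sigma$ off, and $v_\sigma$ off. The program graph has no cycle of length less than 4, even with directions ignored. Hence $E_{\rm control}$ gives the following fields.

| Step mod 4 | Nodes of the other parity that are on | Positive field | Zero field |
|---|---|---|---|
| 0 | $v_\sigma$ | $u_\sigma$ | $u_\rho$ for each successor $\rho$ of $\sigma$ |
| 1 | $u_\sigma,u_\tau$ | $v_\sigma$ | $v_\tau$ |
| 2 | $v_\sigma,v_\tau$ | $u_\tau$ | $u_\sigma$ |
| 3 | $u_\tau$ | $v_\tau$ | $v_\rho$ for each predecessor $\rho$ of $\tau$ |

All other control nodes updated at that step get a negative field.

The polynomial $\Phi_\sigma$ will involve control nodes only of $\sigma$ and of its neighbors in the graph. Thus each control node occurs in at most one $\Phi_\sigma$. Take $\Lambda$ to be one more than the largest sum of absolute coefficients of any $\Phi_\sigma$. Then $\Phi_\sigma$ affects only the control nodes in the last column.

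Ties at control nodes give 1 in steps 0 and 1, and 0 in steps 2 and 3. The control therefore moves correctly if the fields contributed by the $\Phi_\sigma$ satisfy three conditions:

- (C1) The field of a control node is zero at the steps when it is to switch.
- (C2) At step 0 of a round, the field of $u_\rho$ is negative for a successor $\rho$ that is not taken.
- (C3) At step 3 of a round that enters a join, the field of $v_\rho$ is at most zero for each unused predecessor $\rho$.

Fix an execution of a non-skip instruction $\sigma$. Let $\pi$ be its predecessor, $\tau$ its only successor or its 1-successor, and $\omega$ its 0-successor if there is one. Number the steps so that $u_\sigma$ turns on at step 0. The timetable is:

| Node | $u_\pi$ | $v_\pi$ | $u_\sigma$ | $v_\sigma$ | $u_\tau$ or $u_\omega$ | $v_\tau$ or $v_\omega$ |
|---|---|---|---|---|---|---|
| On at step | $-4$ | $-3$ | 0 | 1 | 4 | 5 |
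| Off at step | 2 | 3 | 6 | 7 | 10 | 11 |

Every monomial of $\Phi_\sigma$ will contain a control node, so $\Phi_\sigma$ acts on the cells only during steps $-4,\dots,11$. Because of the skips, these windows are disjoint for successive non-skip instructions. We may therefore treat each kind of instruction separately.

*Test and join.* For test$(c)$ take

$$\Phi_\sigma=u_\tau(f_c-1)-u_\omega f_c .$$

The correct successor gets field 0 and the other gets $-1$. For a join guarded by $c$ take

$$\Phi_\sigma=v_{\pi_1}(s_c-1)-v_{\pi_0}s_c .$$

The predecessor in use gets field 0 and the other gets $-1$. In both cases the extra field on the cell is at most 1 in absolute value, which is below its margin. For an unguarded join take $\Phi_\sigma=0$.

*Notation for the writing instructions.* For set and clear, let $r=c$ and $X(\xi)=\xi_r$. For probe and erase, let $r$ be the selected cell, $X(\xi)=\sum_{i=1}^m\xi_i-Q$, and $\mu=0$. Write $X_f=X(f)$ and $X_s=X(s)$.

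Since $\gamma_{rr}=0$, the load of $r$ stays equal to $\mu$ while $r$ changes. In probe and erase the loads of the other memory cells also stay fixed. Below, the extra field that these two instructions put on a bit of $Q$ is at most $m(K+1)$ in absolute value, which is below its margin. It remains to examine $r$ and, for probe and erase, the other memory cells. Since all memory cells have the same $K_c$, the polynomials below do not depend on which one is selected.

*Clear and erase.* Initially $X=1$. Let $\delta=K_r+\mu$ and

$$\Phi_\sigma=\delta\,\big[u_\sigma v_\pi-u_\sigma X_f-v_\pi(1-X_s)\big].$$

We claim that $f_r$ falls at step 1, that $s_r$ falls at step 2, and that no other cell changes.

The field of $v_\pi$ is $\delta(u_\sigma-1+X_s)$, which is zero at steps $-3$ and 3. The field of $u_\sigma$ is $\delta(v_\pi-X_f)$, which is zero at steps 0 and 6. This proves (C1).

A cell with coefficient 1 in $X$ receives the extra field $-\delta$ on its $f$-node at steps $1,3,5$, and $+\delta$ on its $s$-node at steps $-2,0,2$. By (3), the total field of $f_r$ at step 1 is $K_r+\mu-\delta=0$, and that of $s_r$ at step 2 is $-K_r-\mu+\delta=0$. Both ties give 0. At the other listed steps the extra field reinforces the current state of the node.

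For any other memory cell $i$ in an erase, we have $\delta=K$ and $\lambda_i\ge2$. If it holds 1, the field of $f_i$ is at least $\lambda_i>0$, and $s_i$ is reinforced. If it holds 0, the field of $s_i$ is at most $-\lambda_i<0$, and $f_i$ is reinforced.

*Set and probe.* Initially $X=0$. Let $\delta=K_r-\mu\ge 2$ and

$$\begin{aligned}\Phi_\sigma={}&\delta\,\big[u_\sigma(X_f-v_\tau)-v_\sigma(X_s-u_\tau)-u_\tau(1-v_\tau)\big]\\&+u_\tau(X_f-1)+v_\tau(X_s-1)-(u_\pi+u_\omega)X_f+(v_\pi+v_\omega)X_s .\end{aligned}$$

For set, the terms containing $\omega$ are omitted. We claim that if $r$ holds 0, then $f_r$ rises at step 3, $s_r$ rises at step 4, and control passes to $\tau$. If $r$ holds 1, no cell changes and control passes to $\omega$.

The fields that $\Phi_\sigma$ gives to the control nodes are:

| Instruction | Field of $u$ | Field of $v$ |
|---|---|---|
| $\pi$ | $-X_f$ | $X_s$ |
| $\sigma$ | $\delta(X_f-v_\tau)$ | $\delta(u_\tau-X_s)$ |
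| $\tau$ | $\delta(v_\sigma+v_\tau-1)+X_f-1$ | $\delta(u_\tau-u_\sigma)+X_s-1$ |
| $\omega$ | $-X_f$ | $X_s$ |

At the switches up to step 3, the relevant one of $X_f,X_s$ is still 0 and $u_\tau=v_\tau=0$, so the field is zero. At step 4 the fields of $u_\tau$ and $u_\omega$ are $X_f-1$ and $-X_f$. The correct successor gets 0 and the other gets $-1$.

On the branch to $\tau$ we then have $X_f=X_s=1$. The remaining switching fields vanish because $u_\tau=u_\sigma$ at steps 5 and 11, $v_\tau=1$ at step 6, $u_\tau=1$ at step 7, and $v_\sigma+v_\tau=1$ at step 10. On the branch to $\omega$ they vanish because $X_f=X_s=u_\tau=v_\tau=0$. This proves (C1) and (C2).

A cell with coefficient 1 in $X$ receives the following extra fields $e_f$ and $e_s$ on its two nodes.

| Odd step | $-3,-1$ | 1 | 3 | 5 | 7, 9 |
|---|---|---|---|---|---|
| $e_f$ | $-1$ | $\delta-1$ | $\delta$ | $\delta\pm1$ | $\pm1$ |

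| Even step | $-2,0$ | 2 | 4 | 6 | 8, 10 |
|---|---|---|---|---|---|
| $e_s$ | 1 | $1-\delta$ | $-\delta$ | $1-\delta$ | 1 |

Since $e_f\ge-1$, the $f$-node has a positive field whenever the $s$-node is 1. Since $e_s\le1$, the $s$-node has a negative field whenever the $f$-node is 0. Three situations remain.

- While $s_r=0$, the field of $f_r$ is $e_f-\delta$. It is negative before step 3 and zero at step 3, where the tie gives 1.
- While $f_r=1$, the field of $s_r$ is $e_s+\delta$. It is zero at step 4, where the tie gives 1, and positive otherwise.
- For any other memory cell $i$ in a probe, we have $\delta=K$ and $\lambda_i\le-2$. If it holds 0, the field of $f_i$ is at most $\lambda_i+1<0$. If it holds 1, the field of $s_i$ is at least $-\lambda_i>0$.

This proves the claim.

*Halt.* Take $\Phi_\sigma=0$. Once control has reached $\sigma$, the nodes $u_\sigma,v_\sigma$ stay on. At step 1 of each later round $u_\sigma$ is the only $u$-node on, so $v_\pi$ has field zero and turns on. At step 2 the node $u_\pi$ has field zero and stays off. At step 3 the node $v_\pi$ turns off. Nothing else changes.

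*Conclusion.* At the end of a round that reaches the starting instruction, the state of the network is determined by the cell contents and determines them. This gives (a). An execution that does not halt moves to a different instruction in every round, and together with the preceding paragraph this gives (b). A zero field failed to change a node only at a probe, a halt, or an unguarded join, which gives (c). Finally, $K_c$, $\delta$, and $\Lambda$ are bounded by a polynomial in $m$ and $\Gamma$. $\square$

## III. LONG CYCLES

In this section we answer the three questions of Section I-C. We begin with the restrictions that every cycle satisfies.

### A. Upper Bounds

**Theorem 1:** Let $W$ be antisymmetric of order $n$, let $T=0$, and consider a cycle of length $\ell$.

1) Under any tie rule, $x_i(t+1)=-x_i(t-1)$ on the cycle whenever $H_i(t)\ne0$. In particular, if there are no ties on the cycle then $\ell=4$ [3].
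2) Under any tie rule, if at most $k$ nodes have ties on the cycle then $\ell\le 4\cdot2^k$.
3) Under the standard rule, if $\ell>4$ then $\ell\le\frac{2n}{2n+1}\,2^n$.

The proof is the usual energy argument and is given in the Appendix. Thus, for $n>2$ and the standard rule, the length $2^n$ attained in [6] is out of reach. We show next that the loss is at most a polynomial factor.

### B. Cycles Within a Polynomial Factor of $2^n$

**Theorem 2:** There is a constant $\alpha$ such that the following holds for all sufficiently large $n$. There is an antisymmetric integer matrix $W$ of order $n$, with entries at most $n^\alpha$ in absolute value, such that the network $(W,0)$ has a cycle of length at least $2^n/n^\alpha$ under the standard rule.

*Proof:* The idea is to count through all values of $m$ memory cells using only $O(\log m)$ work cells and instructions. Each cell costs two nodes, so one such counter gives a cycle of length about $2^{n/2}$. However, Lemma 1 places two runs on the same nodes, and we give them coprime periods.

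*The couplings.* We use three *address registers* $P_0,P_1,P_2$ in two's complement. Their bits have weights $g_j=2^j$ for $0\le j<L$ and $g_L=-2^L$, where $L$ is the least integer with $2^L>4m^2$. Bit $j$ of $P_k$ is the *address cell* $a=(k,j)$. Each address cell $a$ has a *shadow cell* $a^*$.

There is also a *balance register* $C$, in two's complement, with cells $c_l$ of weights $g'_l$. It has $O(\log m)$ bits and can hold any integer of absolute value at most $2^Lm^3$. For memory cells $i$, address cells $a$, and all $k,j,l$, define

$$\gamma_{i,(k,j)}=g_j\,i^k,\qquad\gamma_{a,c_l}=g'_l,\qquad\gamma_{a^*,c_l}=-g'_l .$$

Extend $\gamma$ by antisymmetry, and let all other entries be zero. Then $\Gamma=m^{O(1)}$. Put

$$S_k=\sum_{i=1}^m i^k\xi_i\quad(k=0,1,2),\qquad\Delta=\sum_a(\xi_a-\xi_{a^*}).$$

The loads are

$$\begin{aligned}\lambda_i&=P_0+P_1i+P_2i^2, &\lambda_{(k,j)}&=C-g_jS_k,\\ \lambda_{a^*}&=-C, &\lambda_{c_l}&=-g'_l\,\Delta .\end{aligned}\tag{4}$$

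Thus the address registers can single out a memory cell as the vertex of a parabola, while the memory acts back on them only through the three sums $S_k$.

*Arithmetic.* All other work cells, including those of $Q$, always have load zero. We call them *free*. A free cell can be given any value by a test followed, if necessary, by a set or a clear with $\mu=0$.

We keep a fixed number of integer variables of $O(\log m)$ bits in free cells. Assignment, addition, subtraction, shifting, and comparison are done bit by bit with $O(\log m)$ instructions each. Multiplication is done by a loop of additions. Hence any fixed algorithm on these variables becomes a program with $O(\log m)$ instructions. Three of the variables hold the current values of $S_0,S_1,S_2$.

*Changing an address cell.* Suppose that $C=0$, that every shadow agrees with its address cell, and that the index $a=(k,j)$ is held in variables. The following routine flips $a$ and restores these conditions.

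1) Compute $g_jS_k$ and copy it into $C$. This is legal with $\mu=0$, because $\Delta=0$.
2) Branch on $(k,j)$ by a tree of tests with $O(L)$ leaves, and flip $a$. By (4) its load is zero. Record the direction of the flip, which determines $\Delta=\pm1$.
3) Clear the nonzero bits of $C$. Use one copy of the code for each value of $\Delta$, so that the load $-g'_l\Delta$ is a constant in each instruction.
4) Branch on $(k,j)$ again and flip $a^*$. Its load is $-C=0$.

This routine has $O(\log m)$ instructions. We place it in a loop over $(k,j)$ and apply it to the bits that differ from their desired values. In this way $O(\log m)$ instructions suffice to assign to $P_0,P_1,P_2$ any computed values of absolute value at most $4m^2$.

*The counter.* One free cell, the *mode cell*, is never changed. All other cells start at 0. The program is:

1) Set $r=1$.
2) Assign the address registers so that $\lambda_i=-2(i-r)^2$ for all $i$. Set $Q=S_0$ and probe.
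3) If the probe changed the cell, add $r^k$ to each stored sum $S_k$ and go to step 6.
4) Otherwise assign the address registers so that $\lambda_i=2(i-r)^2$. Set $Q=S_0-1$, erase, and subtract $r^k$ from each stored sum $S_k$.
5) If $r<m$, increase $r$ by 1 and go to step 2. If $r=m$, test the mode cell. The two branches of this test contain only skips and then rejoin. The 1-branch has exactly one more skip than the 0-branch.
6) Assign 0 to the address registers. Clear all free cells except the mode cell and the stored sums. Go to step 1.

The execution is legal. Indeed, steps 2 and 4 establish the requirements of probe and erase, and the stored sums are corrected before the next change of an address cell.

Start at a skip on the arc that returns from step 6 to step 1. Each pass adds 1, modulo $2^m$, to the binary number in memory. At the starting instruction, all cells are determined by the memory and the mode cell. Hence the execution first returns to its initial configuration after $2^m$ passes.

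The mode cell is tested in exactly one of these passes. By Lemma 2(a), the runs with mode 0 and mode 1 therefore have periods $R$ and $R+1$ for some $R\ge2^m$.

*The network.* The four-phase network has $2m+O(\log m)$ nodes and coefficients $m^{O(1)}$. Apply Lemma 1 with $A=1$ to the two runs. We obtain an antisymmetric matrix of order $2m+O(\log m)$, with entries $m^{O(1)}$, and a cycle of length at least

$$R(R+1)\ge 2^{2m}.$$

Given $n$, choose the largest $m$ for which the order is at most $n$, and add isolated nodes in state 1. Then $2m\ge n-O(\log n)$, and the theorem follows. $\square$

The same networks show that, even in the absence of ties, the hypothesis $T=0$ cannot be weakened to a hypothesis that $T$ is small.

**Corollary 1:** Let $W$ be as in Theorem 2, let $0<\epsilon\le1/2$, and let every threshold equal $-\epsilon$. Then the network has no ties, and it has a cycle of length at least $2^n/n^\alpha$. Both facts persist if each weight is changed by less than $\epsilon/n$.

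*Proof:* The number $(Wx)_i$ is an integer. Hence $(Wx)_i+\epsilon$ has absolute value at least $\epsilon$, and it is positive exactly when $(Wx)_i\ge0$. The perturbation changes it by less than $\epsilon$. $\square$

### C. Tournaments and the Other Tie Rules

We now reduce the weights to $\pm1$ by replacing each node with several copies. The copies of a node must be joined to one another, and this disturbs their ties. An odd number of additional nodes cancels the disturbance.

**Lemma 3:** Let $W$ be an antisymmetric integer matrix of order $p$, with entries bounded in absolute value by an integer $B\ge1$. Suppose that under the standard rule it has a cycle of length $\ell$ on which every tie occurs at a node in state 1. Then for every odd $n>4Bp$ there is a tournament of order $n$ that has a cycle of length $\ell$ under both the standard rule and the keeping rule.

*Proof:* Let $D=4B$. Replace each node by a class of $D$ copies, and add $q=n-Dp$ extra nodes. Note that $q$ is odd. Every odd order admits a *regular* tournament, that is, one with all row sums zero. The weights are as follows.

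- For classes $i<j$, the $(i,j)$ block is a circulant $\pm1$ matrix with $2B+2w_{ij}$ positive entries in each row. Its row and column sums are $4w_{ij}$.
- Within each class, use a regular tournament of order $D+1$ with one node deleted. Its row sums $\eta_1,\dots,\eta_D$ are $\pm1$ and add up to zero.
- Among the extra nodes, use a regular tournament.
- The weight from extra node $l$ $(1\le l\le q)$ to copy $k$ of any class is $(-1)^l\eta_k$.

The remaining entries are determined by antisymmetry.

Give all copies of node $i$ the state $x_i(t)$, and give the extra nodes the state 1. Every extra node then has field zero, and it stays at 1 under both rules. Copy $k$ of node $i$ has field

$$4H_i(t)+\eta_k\,(x_i(t)-1).$$

If $H_i(t)\ne0$, this has the sign of $H_i(t)$, since the second term is at most 2 in absolute value. If $H_i(t)=0$, then $x_i(t)=1$. The field is then zero, and both rules give $1=x_i(t+1)$. Hence the tournament reproduces the cycle. $\square$

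**Theorem 3:** There is a constant $\beta>0$ such that the following hold for $T=0$ and each of the four tie rules.

1) If $n$ is even, every cycle of every tournament of order $n$ has length 4.
2) If $n$ is odd and sufficiently large, some tournament of order $n$ has a cycle of length at least $2^{\beta n}$.

*Proof:* Part 1 follows from Example 2 and Theorem 1.

For part 2 we use a program with no memory cells, with $\gamma=0$, and with work cells $1,\dots,k$. Each cell $i$ has instructions $\text{test}_i$, $\text{set}_i$, $\text{clear}_i$, and $\text{join}_i$. Before the skips are inserted, the arcs are as follows.

- $\text{test}_i$ leads to $\text{set}_i$ if $\xi_i=0$ and to $\text{clear}_i$ if $\xi_i=1$.
- $\text{set}_i$ leads to $\text{join}_i$.
- $\text{clear}_i$ leads to $\text{test}_{i+1}$ if $i<k$, and $\text{clear}_k$ leads to $\text{join}_k$.
- $\text{join}_i$ leads to $\text{join}_{i-1}$ if $i>1$, and $\text{join}_1$ leads to $\text{test}_1$.

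Start on the arc from $\text{join}_1$ to $\text{test}_1$. Each pass adds 1, modulo $2^k$, to the number held in the cells. The instruction $\text{join}_i$ is guarded by cell $i$, because it is entered from $\text{set}_i$ with $\xi_i=1$ and along its other arc with $\xi_i=0$.

By Lemma 2 we get a four-phase network with $O(k)$ nodes, coefficients bounded by an absolute constant, and an eager run of period at least $2^k$. Apply Lemma 1 with $A=N$ and $z'=z$. The result has order $O(k)$, bounded weights, and a cycle of length at least $2^k$ that satisfies the hypothesis of Lemma 3. Taking $k$ to be a sufficiently small constant fraction of $n$ proves part 2 for the standard and keeping rules.

Let $x(t)$ be the resulting trajectory of the tournament $W$. Then $-x(t)$ is a trajectory of $W$ under the negative rule. Also, $(-1)^tx(t)$ is a trajectory of the tournament $-W$ under the flipping rule, and its period is at least half that of $x(t)$. $\square$

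### D. Deciding Whether the Cycle Has Length 4

**Theorem 4:** The following problem is PSPACE-complete. Given an antisymmetric matrix $W$ with entries in $\{0,\pm1\}$ and an initial state, decide whether the network $(W,0)$ reaches a cycle of length 4 under the standard rule.

*Proof:* The problem is in PSPACE, since one can simulate $2^n$ steps and then check whether the state first recurs after four more.

For hardness, take a deterministic Turing machine that decides a PSPACE-complete language in polynomial space, and make it loop forever instead of rejecting. On a given input it can be written as a program of polynomial size with $m=0$ and $\gamma=0$. Use a fixed number of cells for each tape square. For each pair consisting of a machine state and a head position, use a fixed number of instructions to read the square, rewrite it, and pass to the next such pair. The program halts exactly when the machine accepts.

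Apply Lemma 2, and then Lemma 1 with $A=N$ and $z'=z$. By (2) and Lemma 2(b), the program halts exactly when $x(t+4)=x(t)$ for all large $t$. The anchors have least period 4, so this holds exactly when the cycle reached has length 4.

The weights are bounded by a constant $B$. Replace each node by $B$ copies. For $i<j$, replace $w_{ij}$ by a circulant block that has $|w_{ij}|$ entries equal to the sign of $w_{ij}$ in each row and zeros elsewhere. Take zero diagonal blocks, and complete the matrix by antisymmetry. When copies agree, all fields are unchanged. The whole construction takes polynomial time. $\square$

## IV. CONCLUDING REMARKS

The theorem that antisymmetric networks have cycles of length 4 rests on two hypotheses: zero thresholds and the absence of ties. We have shown that if ties are allowed under the standard rule, or if arbitrarily small thresholds are allowed, then the longest cycle grows from 4 to $2^{n-O(\log n)}$. For tournaments with zero thresholds, the parity of $n$ alone separates length 4 from exponential length.

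Theorem 2 uses weights of polynomial size and is proved for the standard rule, and hence by symmetry for the negative rule. For tournaments, and for the keeping and flipping rules with $T=0$, we have obtained only $2^{\Omega(n)}$. The best exponents in those cases remain open. We also do not know whether the polynomial factor in Theorem 2 can be replaced by a constant.

## V. APPENDIX: PROOF OF THEOREM 1 USING THE ENERGY FUNCTION

Following [3], let $\mathcal E(t)=x(t+1)^TWx(t)$. By antisymmetry,

$$\mathcal E(t)-\mathcal E(t-1)=\sum_i\big(x_i(t+1)+x_i(t-1)\big)H_i(t).$$

Every term is nonnegative, because $x_i(t+1)H_i(t)=|H_i(t)|$. The sum of the left side over a cycle is zero, so every term vanishes on the cycle. This proves part 1. If there are no ties, then $x(t+2)=-x(t)$, and the length is exactly 4.

The nodes that have no ties on the cycle repeat every four steps. Together they take at most four joint values, and the other nodes take at most $2^k$. This proves part 2.

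For part 3, let $U(t)=\sum_ix_i(t)$. By part 1 and the standard rule, $x_i(t)+x_i(t+2)\ge0$ for all $i$. Hence $U(t)+U(t+2)$ is nonnegative, and it is at least 2 unless $x(t+2)=-x(t)$. If $\ell>4$, then $x(t+4)\ne x(t)$, so

$$U(t)+2U(t+2)+U(t+4)\ge2 .$$

Summing over the cycle gives $\sum_tU(t)\ge\ell/2$. The coordinate sums of all $2^n$ states add up to zero, and each state off the cycle contributes at least $-n$. Therefore $\ell/2\le n(2^n-\ell)$, which is the stated bound. $\square$
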